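# Sharp Dwell Times for Finite Travel in Time-Varying Proximal Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal dynamics describe agents that repeatedly balance a private convex cost against the average state of their neighbors. When the agents are mobile robots, convergence is not enough, since a convergent trajectory can be infinitely long. In this paper, we determine how slowly the communication network must switch for the total distance traveled to be finite. No constant dwell time suffices. If some persistent equilibrium exerts network-independent forces, as a consensus does, then nondecreasing dwell times guarantee finite travel for all convex costs if and only if they grow at least proportionally to the elapsed time $k$. More generally, for $1\le p<2$, the exact threshold for $p$-summable steps is $k^{2/p-1}$. The networks may be directed, and no regularity of the costs is required. An explicit example shows that, without the condition on the forces, no dwell time suffices.

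## I. Introduction

### A. Motivation: Distance traveled in network games

Cenedese, Kawano, Grammatico and Cao [1] model a team of exploring robots by proximal dynamics over row-stochastic networks. For switching networks, they obtain convergence to a persistent equilibrium under linear regularity and a large constant dwell time.

A robot spends energy on every step, including steps that it later reverses. This suggests a different question about the same model: *which dwell times ensure that the agents travel a finite distance, whatever their convex costs?*

### B. Literature overview: Convergence over networks and length of trajectories

Convergence of proximal dynamics was studied in [2] for doubly stochastic networks, and in [1], [3] for row-stochastic ones. Projected consensus [4], [5] is a special case. If the costs share a minimizer, Fullmer and Morse [6] prove convergence without any dwell time. These results give finite length only where a regularity condition forces a geometric rate.

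Length bounds under arbitrary switching are available in linear settings. Chazelle [7] bounds the $s$-energy of averaging systems, and Güntürk and Thao [8] bound all moments of the displacements for products of projections onto regular families of subspaces.

For general convex costs, the main tool is the rectifiability of self-contracted curves [9], [10]. It applies to gradient descent [11] and to the proximal-gradient method [12]. The latter result, by Böhm and Daniilidis, is the closest to ours. In the present model it covers a fixed reversible network with positive spectrum. A general directed network has no potential function, and switching destroys self-contraction.

### C. Contribution of the paper

We bound each step in terms of the elapsed time and the time since the last switch, uniformly over convex costs and switching signals. This yields a dwell-time condition for $p$-summable steps. We then prove that the condition is necessary for every schedule with nondecreasing dwell times, already for two robots in the plane.

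The proofs borrow the time-varying weighted norms of [5], the length theorem of [10], and the use of iterates as comparison points from last-iterate analysis [13]. Our bound on overshoot, Lemma 2(i), is a multiplicative counterpart of the finite-dimensional bound for the subgradient method in [14].

### D. Organization of the paper

Section II explains the mechanism informally, and Section III states the problem. Sections IV and V treat fixed and switching networks. Section VI gives an exactly solvable example, and Section VII concludes. The proofs of the general results are in the Appendix.

### E. Basic notation

The Euclidean norm is $\|\cdot\|$, and $[t]_+:=\max\{t,0\}$. Collective vectors are written $\boldsymbol x=[x^1;\dots;x^N]$. The letter $C$ denotes constants that depend only on the state dimension, the networks and the proximal weights. They never depend on the costs, the initial state or the switching signal. We write $a\lesssim b$ for $a\le Cb$.

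### F. Operator-theoretic notation

The indicator function of a set $\mathcal X$ is $\iota_{\mathcal X}$. For a proper, lower semicontinuous, convex $f$, the Moreau envelope is $\phi(y):=\min_u f(u)+\frac12\|u-y\|^2$, and $\mathrm{prox}_f(y)$ is the minimizer. We use two published facts.

**Fact 1** ([15]). The map $\mathrm{prox}_f$ is nonexpansive, $\nabla\phi=\mathrm{Id}-\mathrm{prox}_f$, and
$$\phi(z)\ge\phi(y)+\langle\nabla\phi(y),z-y\rangle+\tfrac12\|\nabla\phi(y)-\nabla\phi(z)\|^2 .$$

**Fact 2** ([10, Th. 3.3]; see [12, Sec. 2]). Let $(\beta_j)\subset\mathbb R^d$ be *self-contracted*, that is, $\|\beta_j-\beta_l\|\le\|\beta_i-\beta_l\|$ for $i\le j\le l$. Then $\sum_j\|\beta_{j+1}-\beta_j\|\le C_d\,\mathrm{diam}\{\beta_j\}$, where $C_d$ depends only on $d$.

## II. Motivating, illustrative scenario: Two robots that take turns leading

Consider two robots in the $(y,w)$-plane whose costs are locally $(y+\rho w)/T$ and $(y-\rho w)/T$. Both want to decrease $y$, but they disagree about $w$. They react to the same average position, in which the current leader has weight $9/10$. The lead changes every $\tau$ steps.

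At each step, the average advances by $1/T$ and moves sideways by $0.8\rho/T$. In $T$ steps it advances by one unit along a zigzag of length of order $\rho$.

Now truncate both costs at zero, so that they share a minimizer. The zigzag survives if it stays inside the wedge $\rho|w|<y$, which allows $\rho^2$ up to order $T/\tau$. The detour factor is then the square root of the number of switches. The results below show that this is the worst case, and that a single pair of convex costs can repeat it at infinitely many scales.

## III. Technical setup and problem formulation

There are $N\ge2$ agents with states $x^i\in\mathbb R^n$, and $M$ modes. Mode $m$ has an adjacency matrix $P_m=[a^m_{ij}]$ and weights $Q_m=\mathrm{diag}(q_{m,1},\dots,q_{m,N})\succ0$. We set $\boldsymbol A_m:=P_m\otimes I_n$.

**Assumption 1 (Local costs).** Each $f^i$ is lower semicontinuous and convex, with nonempty compact domain $\mathcal X^i$. □

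**Assumption 2 (Networks).** Each $P_m$ is row-stochastic, with positive diagonal and a strongly connected graph. □

Given a switching signal $\sigma$, the dynamics of [1] are
$$x^i(k+1)=\operatorname*{argmin}_{u}\ f^i(u)+\frac{q_{\sigma(k),i}}2\Big\|u-\sum_ja^{\sigma(k)}_{ij}x^j(k)\Big\|^2,\qquad k\ge0. \tag{1}$$
In [1], $Q_m$ is computed from a linear matrix inequality (LMI). Here it is any positive diagonal matrix.

**Definition 1 (Balanced equilibrium).** A persistent network equilibrium (PNWE) is a vector $\bar{\boldsymbol x}$ fixed by (1) in every mode. It is *balanced* if the forces
$$g^i:=q_{m,i}\Big(\sum_ja^m_{ij}\bar x^j-\bar x^i\Big)$$
do not depend on $m$. □

**Assumption 3 (Equilibrium).** A balanced PNWE $\bar{\boldsymbol x}$ exists. □

The fixed-point condition says that $g^i\in\partial f^i(\bar x^i)$. Hence every PNWE at which the costs are differentiable is balanced. Assumption 3 also holds if the costs share a minimizer, with $g^i=0$. For $M=1$ it holds automatically, by Brouwer's theorem.

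Define
$$R:=\|\boldsymbol x(0)-\bar{\boldsymbol x}\|,\qquad \boldsymbol v(k):=\boldsymbol x(k+1)-\boldsymbol x(k),\qquad L_p:=\Big(\sum_{k\ge0}\|\boldsymbol v(k)\|^p\Big)^{1/p}.$$
Thus $L_1$ is the length of the collective trajectory. Under our assumptions, $L_2$ is finite for every signal (Lemma 1). The problem is to find the dwell times that make $L_p$ finite when $1\le p<2$.

## IV. Time-invariant proximal dynamics

On a fixed network, the agents always travel a finite distance, even when the game has no potential.

**Proposition 1 (Fixed network).** Let $M=1$ and let Assumptions 1–2 hold. Then $L_1\le CR$ and $\|\boldsymbol v(k)\|=o(1/k)$. □

For comparison, the averaged-operator argument of [1] gives $L_2<\infty$ and $\|\boldsymbol v(k)\|=o(1/\sqrt k)$.

## V. Time-varying proximal dynamics

### A. Time-varying setup

Let $k_0=0$ and let $k_1<k_2<\cdots$ be the switching times. We call $[k_j,k_{j+1})$ an *epoch* and $\tau_j:=k_{j+1}-k_j$ its dwell time. If switching stops, the last epoch is infinite. The *age* of the network at a time $k$ in epoch $j$ is $\theta(k):=k-k_j+1$.

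For $r\ge0$, let $\mathcal K_r:=\{k:2^r\le k+1<2^{r+1}\}$, and let $S_r$ be the number of epochs that meet $\mathcal K_r$.

**Theorem 1 (Step bound).** Let Assumptions 1–3 hold. For every switching signal, $\boldsymbol x(k)$ converges to a PNWE, and the numbers
$$\varepsilon_r:=\max_{k\in\mathcal K_r}\sqrt{(k+1)\,\theta(k)}\;\|\boldsymbol v(k)\|$$
satisfy $\sum_{r\ge0}\varepsilon_r\le CR$. □

The convergence statement is close to [6]. The new content is the estimate.

### B. Proximal dynamics with growing dwell time

**Theorem 2 (Sufficient dwell time).** Let Assumptions 1–3 hold and let $1\le p<2$. Then
$$L_p\le\frac{CR}{(2-p)^{1/p}}\ \sup_{r\ge0}\ 2^{-r(1-1/p)}\sqrt{S_r}. \tag{2}$$
In particular, $L_p<\infty$ if
$$\liminf_{j\to\infty}\ \tau_j\big/k_j^{\,2/p-1}>0. \tag{3}$$
□

For $p=1$, the bound reads $L_1\le CR\sup_r\sqrt{S_r}$, which is the detour factor of Section II. The next result shows that condition (3) is exact.

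**Theorem 3 (Necessary dwell time).** Let $1\le p<2$. Let $\sigma$ alternate between two modes, with dwell times $2\le\tau_0\le\tau_1\le\cdots$ that violate (3). Each of the following classes contains a game that satisfies Assumptions 1–3, has a common minimizer, and has a trajectory with $L_p=\infty$:

- **(a)** two agents in $\mathbb R^2$, with $Q_1=Q_2=I$;
- **(b)** three agents in $\mathbb R^3$, with $f^i=\iota_{\mathcal X^i}$.

In each class, the two adjacency matrices are positive and do not depend on $p$ or $\sigma$. □

**Remark 1.** Among schedules with nondecreasing dwell times, finite travel is therefore guaranteed exactly when the switching times grow geometrically: $\liminf_jk_{j+1}/k_j>1$. A constant dwell time, however large, guarantees no exponent $p<2$. Class (b) is projected consensus, where the weights have no effect on (1). Choosing them by the LMI of [1] thus does not lower the threshold. □

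The dimension in class (a) is the smallest possible.

**Proposition 2 (Scalar states).** Let $n=1$ and let Assumptions 1–3 hold. Then $L_1\le CR$ for every switching signal. □

## VI. An example without a balanced equilibrium

Assumption 3 cannot be weakened to the existence of a PNWE.

**Proposition 3.** There is a planar two-agent game, satisfying Assumptions 1–2 and having a PNWE, in which every signal with infinitely many switches admits a trajectory with $L_1=\infty$. □

*1) Setup.* Let $e=(0,1)$ and $h(y,w)=\max\{|w|,y^2\}+\iota_{[-1,1]^2}(y,w)$. Take
$$f^1(u)=h(u-3e)-3\langle e,u\rangle,\qquad f^2(u)=h(u+3e)+3\langle e,u\rangle .$$
Both rows of $P_+$ equal $(\frac23,\frac13)$, both rows of $P_-$ equal $(\frac13,\frac23)$, and $Q_\pm=I$.

Expanding the square in (1) shows that states of the form $[u+3e;\,u-3e]$ keep this form, with $u\mapsto\mathrm{prox}_{h\mp w}(u)$ in mode $\pm$. Both functions $h\mp w$ are nonnegative and vanish at $0$, so $u=0$ gives a PNWE.

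*2) Trajectory.* Consider mode $+$ and $u=(y,-y^2)$ with $0<y\le\frac12$. Let $y'\in(0,y)$ solve
$$y=y'(1+2\lambda),\qquad\lambda:=y^2+y'^2\le\tfrac12,$$
and put $u'=(y',y'^2)$. Then $u-u'=\lambda(2y',-1)$ is a subgradient of $[y^2-w]_+$ at $u'$. Since $h-w\ge[y^2-w]_+$ with equality at $u'$, the next state is $u'$. It minimizes $h-w$, so the agents rest until the next switch. Mode $-$ is symmetric.

Start at $u=(\frac12,\mp\frac14)$ if $\sigma(0)=\pm$. Epoch $j$ then contains a step of length at least $\lambda_j\ge y_j^2$, and $y_{j+1}=y_j/(1+2\lambda_j)$. If $\sum_j\lambda_j$ were finite, $y_j$ would stay bounded away from zero, and so would $\lambda_j$. This is a contradiction, so $L_1=\infty$. ∎

## VII. Conclusion and Outlook

For proximal dynamics with a balanced equilibrium, dwell times of order $k^{2/p-1}$ are exactly what $p$-summable motion requires. In particular, finite travel requires each network to be kept for a fixed fraction of the elapsed time.

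Three questions remain open: the exact condition for non-monotone dwell times, the threshold in the plane when the weights solve the LMI of [1], and the best dependence of $C$ on $n$. Our argument gives a constant that grows very quickly with $n$.

## Appendix

### Normalization and auxiliary lemmas

The function $h^i(u):=f^i(\bar x^i+u)-f^i(\bar x^i)-\langle g^i,u\rangle$ is nonnegative. Expanding the square shows that $\boldsymbol x(k)-\bar{\boldsymbol x}$ obeys (1) with the costs $h^i$, in every mode. This is where balance is used. Until the proof of Theorem 3, we therefore assume
$$\bar{\boldsymbol x}=0,\qquad f^i\ge0=f^i(0).$$

Let $\phi^i_m$ be the envelope of $f^i/q_{m,i}$. Then $\phi^i_m(0)=0$ and $\phi_m^i\lesssim\phi^i_{m'}$ for all modes $m,m'$. For $\phi=\phi_m^i$ and $y^+:=y-\nabla\phi(y)$, the definition of the envelope gives
$$\phi(y)=\frac{f^i(y^+)}{q_{m,i}}+\tfrac12\|\nabla\phi(y)\|^2,\qquad \phi(y)\le2\phi(z)+\|y-z\|^2. \tag{4}$$
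In particular, $\|\nabla\phi\|^2\le2\phi$. Together with Fact 1 and $4\sqrt{ab}\le a+4b$, this yields
$$\begin{aligned}\|y^+-z\|^2&\le\|y-z\|^2-2\phi(y)+2\phi(z)+2\|\nabla\phi(y)\|\|\nabla\phi(z)\|\\&\le\|y-z\|^2-\phi(y)+6\phi(z).\end{aligned} \tag{5}$$

Let $\underline a$ be the smallest positive entry of the matrices $P_m$. There are probability vectors $\pi(k)$ with $\pi(k)^\top=\pi(k+1)^\top P_{\sigma(k)}$ for all $k$. This is Kolmogorov's absolute probability sequence [5], obtained from finite horizons by a diagonal argument. Any product of $N-1$ of the matrices has all entries at least $\underline a^{N-1}$, so $\pi_i(k)\ge\underline a^{N-1}$. The same bound holds for the stationary vector of each $P_m$.

Write $D(\boldsymbol x):=\max_{i,j}\|x^i-x^j\|$. For $\boldsymbol y=\boldsymbol A_m\boldsymbol x$, the variance identity gives
$$\|y^i-z\|^2\le\sum_ja^m_{ij}\|x^j-z\|^2-\sum_ja^m_{ii}a^m_{ij}\|x^i-x^j\|^2 .$$
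Let $\pi'$ be a probability vector with entries at least $\underline a^{N-1}$, and let $\pi^\top=\pi'^\top P_m$. Since the graph is connected, we obtain, with $\gamma_0:=\underline a^{N+1}/N$,
$$\sum_i\pi_i'\|y^i-z\|^2\le\sum_i\pi_i\|x^i-z\|^2-\gamma_0D(\boldsymbol x)^2. \tag{6}$$

Finally, define
$$c_k:=\sum_i\pi_i(k)x^i(k),\quad D_k:=D(\boldsymbol x(k)),\quad\psi:=\sum_i\phi_1^i,\quad W_k:=D_k^2+\psi(c_k).$$

**Lemma 1.** We have
$$\|\boldsymbol v(k)\|^2+\sum_if^i(x^i(k+1))\lesssim W_k,\qquad\sum_kW_k\lesssim R^2,$$
and all agents converge to the same common zero of the $f^i$. Moreover, there are points $b_k\in\mathbb R^{n+1}$ with $\|b_k\|\lesssim R$, and a constant $1\le\Lambda\le C$, such that
$$\|b_{k+1}-b_l\|^2\le\|b_k-b_l\|^2-W_k+\Lambda W_l\qquad\text{for all }k,l. \tag{7}$$

*Proof.* Let $\boldsymbol y(k):=\boldsymbol A_{\sigma(k)}\boldsymbol x(k)$. Each $y^i(k)$ is within $D_k$ of both $c_k$ and $x^i(k)$. By (4), the quantity $D_k^2+\sum_i\phi^i_{\sigma(k)}(y^i(k))$ is bounded above and below by constant multiples of $W_k$. The first estimate now follows from (4).

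Put $\Delta_k:=(\sum_i\pi_i(k)\|x^i(k)-c_k\|^2)^{1/2}\le D_k$, and
$$V_k(z):=\sum_i\pi_i(k)\|x^i(k)-z\|^2=\|c_k-z\|^2+\Delta_k^2 .$$
By (5) and (6), there is a constant $\gamma\ge1/C$ with
$$V_{k+1}(z)\le V_k(z)-2\gamma W_k+C\psi(z). \tag{8}$$
Taking $z=0$ gives $V_k(0)\le R^2$ and $\sum_kW_k\lesssim R^2$.

Hence $(c_k)$ has a cluster point $z$, and $\psi(z)=0$. By (4), $z$ is a common zero of the $f^i$. By (8), $V_k(z)$ is nonincreasing. It tends to zero along a subsequence, so $x^i(k)\to z$ for all $i$.

Set $b_k:=\gamma^{-1/2}(c_k,\Delta_k)$. Using (8) with $z=c_l$,
$$\begin{aligned}\gamma\big(\|b_{k+1}-b_l\|^2-\|b_k-b_l\|^2\big)&=V_{k+1}(c_l)-V_k(c_l)+2\Delta_l(\Delta_k-\Delta_{k+1})\\&\le-2\gamma W_k+CW_l+2\sqrt{W_kW_l}\\&\le-\gamma W_k+(C+1/\gamma)W_l .\end{aligned}$$
This proves (7). ∎

**Lemma 2.** (i) $W_t\lesssim W_s$ whenever $t\ge s$. (ii) $\sum_k\sqrt{W_k/(k+1)}\lesssim R$.

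*Proof.* Inequality (7) for the index pair $(k,k)$ gives $\|b_{k+1}-b_k\|^2\le\Lambda W_k$. For the pair $(k+1,k)$ it then gives
$$W_{k+1}\le2\Lambda W_k. \tag{9}$$
So we may assume $W_s>0$ in (i) and $W_0>0$ in (ii). Put $B:=2\Lambda^2$.

(i) Suppose that $W_t>B^rW_s$ for an integer $r\ge0$. For $0\le j\le r$, let $s_j<t$ be the last time in $[s,t]$ at which $W\le B^jW_s$. By (9), for $i<j$ and $k\in[s_j,t]$,
$$W_k>B^jW_s/(2\Lambda)\ge\Lambda W_{s_i}.$$
Thus $s_i<s_j$, and by (7) the distance $\|b_k-b_{s_i}\|$ strictly decreases on $[s_j,t]$. With $e_j:=b_{s_j}-b_t$, we get
$$\|e_i\|<\|e_j-e_i\|\quad(i<j),\qquad\|e_l-e_i\|<\|e_j-e_i\|\quad(i<j<l). \tag{10}$$
The first inequality says that $2\langle e_i,e_j\rangle<\|e_j\|^2$. In particular, $e_j\ne0$ for $j\ge1$.

Partition $\mathbb R^{n+1}\setminus\{0\}$ into $\kappa=\kappa(n)$ cones, within each of which all angles have cosine at least $0.9$. If $r>2\kappa$, one cone contains $e_i,e_j,e_l$ with $1\le i<j<l$. Then $\|e_j\|>1.8\|e_i\|$ and $\|e_l\|>1.8\|e_j\|$. Consequently,
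$$\|e_j-e_i\|^2\le\|e_j\|^2+\|e_i\|^2-1.8\|e_i\|\|e_j\|<\|e_j\|^2,$$
whereas $\|e_l-e_i\|>(1.8-1/1.8)\|e_j\|>\|e_j\|$. This contradicts (10). Hence $W_t\le B^{2\kappa+1}W_s$.

(ii) Let $t_j$ be the first time at which $W\le B^{-j}W_0$, and let $\beta_j:=b_{t_j}$. These times exist because $W_k\to0$. If $k<t_j$ and $l>j$, then $W_k>B^{-j}W_0\ge2\Lambda W_{t_l}$. Summing (7) gives, for $i\le j<l$,
$$\|\beta_j-\beta_l\|^2+\frac12\sum_{k=t_i}^{t_j-1}W_k\le\|\beta_i-\beta_l\|^2 .$$
So $(\beta_j)$ is self-contracted. Taking three consecutive indices also gives
$$(t_{j+1}-t_j)B^{-j-1}W_0\le2\|\beta_j-\beta_{j+2}\|^2 .$$
By (i), $W_k\lesssim B^{-j}W_0$ for $k\ge t_j$. Therefore
$$\sum_{k=t_j}^{t_{j+1}-1}\sqrt{\frac{W_k}{k+1}}\lesssim\sqrt{B^{-j}W_0\,(t_{j+1}-t_j)}\lesssim\|\beta_j-\beta_{j+2}\|.$$
Sum over $j$ and apply Fact 2. Any time $k\ge\sup_jt_j$ has $W_k=0$ and contributes nothing. ∎

**Lemma 3.** If $\sigma$ is constant on $[s,k]$, then $\|\boldsymbol v(k)\|^2\lesssim W_s/(k-s+1)$.

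*Proof.* Let $m$ be the active mode, $\boldsymbol A:=\boldsymbol A_m$, and $\pi$ the stationary vector of $P_m$. In this proof we use the equivalent inner product $\sum_i\pi_i\langle x^i,y^i\rangle$. Let $\Pi$ be the orthogonal projection onto the complement of the consensus subspace. Then
$$\|\Pi\boldsymbol x\|\le D(\boldsymbol x),\qquad I-\boldsymbol A=\Pi(I-\boldsymbol A)\Pi .$$
By (6), $\|\boldsymbol A\boldsymbol v\|^2\le\|\boldsymbol v\|^2-\gamma_0\|\Pi\boldsymbol v\|^2$, and in particular $\|I-\boldsymbol A\|\le2$.

Nonexpansiveness gives $\|\boldsymbol v(t+1)\|\le\|\boldsymbol A\boldsymbol v(t)\|$ for $s\le t<k$. Hence $\|\boldsymbol v(t)\|$ is nonincreasing on $[s,k]$, and
$$\gamma_0\sum_{t=t_1}^k\|\Pi\boldsymbol v(t)\|^2\le\|\boldsymbol v(t_1)\|^2\qquad(s\le t_1\le k). \tag{11}$$

Let $F(\boldsymbol x):=\sum_i\pi_if^i(x^i)/q_{m,i}\ge0$. For $t\in[s,k]$ we have $\boldsymbol A\boldsymbol x(t)-\boldsymbol x(t+1)\in\partial F(\boldsymbol x(t+1))$, so
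$$\begin{aligned}F(\boldsymbol x(t))-F(\boldsymbol x(t+1))&\ge\|\boldsymbol v(t)\|^2+\langle(I-\boldsymbol A)\boldsymbol x(t),\boldsymbol v(t)\rangle\\&\ge\|\boldsymbol v(t)\|^2-2D_t\|\Pi\boldsymbol v(t)\|.\end{aligned}$$
Sum over $t\in[t_1,t_2]$, where $s<t_1\le t_2\le k$. Lemmas 1 and 2(i) give $F(\boldsymbol x(t_1))\lesssim W_s$ and $D_t^2\lesssim W_s$. By (11) and the Cauchy–Schwarz inequality,
$$(t_2-t_1+1)\|\boldsymbol v(t_2)\|^2\lesssim W_s+\sqrt{(t_2-t_1+1)W_s}\,\|\boldsymbol v(t_1)\|. \tag{12}$$

Let $H:=\max_{s\le t\le k}\sqrt{t-s+1}\,\|\boldsymbol v(t)\|$ be attained at $t_2$, and put $l:=t_2-s+1$. If $l=1$, then $H^2\lesssim W_s$ by Lemma 1. Otherwise take $t_1:=s+\lfloor l/2\rfloor$, so that
$$l/2\le t_2-t_1+1\le t_1-s+1 .$$
Then (12) gives $H^2\lesssim W_s+\sqrt{W_s}\,H$, and again $H^2\lesssim W_s$. ∎

### Proof of Theorem 1

Convergence to a PNWE follows from Lemma 1.

For $k$ in epoch $j$, apply Lemma 3 with $s=\max\{k_j,\lfloor k/2\rfloor\}$. Since $k-s+1\ge\theta(k)/2$, Lemma 2(i) yields
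$$\theta(k)\|\boldsymbol v(k)\|^2\lesssim W_{\lfloor k/2\rfloor}.$$
Thus $\varepsilon_0+\varepsilon_1\lesssim R$. If $r\ge2$ and $k\in\mathcal K_r$, then $\lfloor k/2\rfloor$ exceeds all $2^{r-2}$ elements of $\mathcal K_{r-2}$. By Lemma 2(i),
$$\varepsilon_r\lesssim2^{r/2}\min_{t\in\mathcal K_{r-2}}\sqrt{W_t}\lesssim\sum_{t\in\mathcal K_{r-2}}\sqrt{\frac{W_t}{t+1}}.$$
Lemma 2(ii) completes the proof. ∎

### Proof of Proposition 1

Here $\theta(k)=k+1$, so $\|\boldsymbol v(k)\|\le\varepsilon_r/(k+1)$ on $\mathcal K_r$. Both claims follow from $\sum_r\varepsilon_r\le CR$. ∎

### Proof of Theorem 2

Suppose an epoch meets $\mathcal K_r$ in $l$ times. The ages at these times are distinct positive integers, so the sum of $\theta^{-p/2}$ over them is at most $\frac2{2-p}l^{1-p/2}$. The $S_r$ values of $l$ add up to $2^r$. By concavity,
$$\sum_{k\in\mathcal K_r}\|\boldsymbol v(k)\|^p\le\frac2{2-p}\,\varepsilon_r^p\,S_r^{p/2}\,2^{-r(p-1)}.$$
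Since $\sum_r\varepsilon_r^p\le(\sum_r\varepsilon_r)^p$, Theorem 1 gives (2).

Under (3), there is $c>0$ such that every epoch contained in $\mathcal K_r$ has length at least $c\,2^{r(2/p-1)}$. Hence $S_r\le2+c^{-1}2^{2r(1-1/p)}$, and the supremum in (2) is finite. ∎

### Proof of Proposition 2

A scalar proximal map is nondecreasing and nonexpansive, and here it fixes $0$. So $x^i(k+1)$ lies between $0$ and $y^i(k)$. With $\eta_k:=\sum_i|x^i(k+1)-y^i(k)|$, it follows that
$$\sum_i\pi_i(k+1)|x^i(k+1)|\le\sum_i\pi_i(k)|x^i(k)|-\underline a^{N-1}\eta_k .$$
Thus $\sum_k\eta_k\lesssim R$. Positivity of the products of $N-1$ matrices gives
$$D_{k+N-1}\le(1-\underline a^{N-1})D_k+2\sum_{t=k}^{k+N-2}\eta_t,$$
so $\sum_kD_k\lesssim R$. Finally, $\|\boldsymbol v(k)\|\le\sqrt N\,D_k+\eta_k$. ∎

### Proof of Theorem 3

Label the modes, and two of the agents, by $\pm$. Set $\omega=1/10$ in (a) and $\omega=1/100$ in (b). Every row of $P_s$ gives weight $9\omega$ to agent $s$ and weight $\omega$ to agent $-s$. In (b), the third agent, labeled $0$, receives weight $9/10$.

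Let $\mathbb B\subset\mathbb R^2$ be the closed unit disc. A *profile* $\varphi$ is a pair of continuous convex functions $\varphi_\pm:\mathbb B\to[0,1)$ whose common zero set $Z$ is nonempty. It defines a game and an initial state as follows.

- In (a), $f^\pm=\varphi_\pm+\iota_{\mathbb B}$, and both agents start at the center of $\mathbb B$.
- In (b), $\mathcal X^\pm=\{(u,z):u\in\mathbb B,\ \varphi_\pm(u)\le z\le1\}$ and $\mathcal X^0=\mathbb B\times\{0\}$. Agents $\pm$ start at $(0,0,1)$, and agent $0$ starts at $(0,0,0)$.

In both cases the costs have a common minimizer. All agents see the same average $c(k)$, and
$$c(k+1)=G_{\sigma(k+1)}(c(k)),$$
where $G_s$ is the average of the proximal maps with the weights of mode $s$. Write $c=(u,z)\in\mathbb B\times[0,1]$, with $z\equiv0$ in (a). We use four properties.

- Each $G_s$ is nonexpansive.
- If $\sigma(k)=\sigma(k+1)$, then $\|\boldsymbol v(k)\|\ge\|c(k+1)-c(k)\|$.
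- By Lemma 1, $c(k)\to(\bar u,0)$ for some $\bar u\in Z$.
- For fixed $k$, $\boldsymbol x(k)$ depends continuously on $\varphi$ in the uniform norm. Indeed, proximal maps are continuous under uniform convergence of the costs, and projections are continuous under Hausdorff convergence of the sets.

**Claim.** *If $Z$ has nonempty interior, there are profiles $\tilde\varphi\ge\varphi$ converging uniformly to $\varphi$, whose common zero sets have nonempty interior, and along which $L_p\to\infty$.*

*Step 1: The perturbation.* Choose orthonormal coordinates $(y,w)$ centered at an interior point of $Z$ different from $\bar u$, so that $\bar u=(d,0)$ with $d>0$. By convexity, we can fix $0<\delta'<\delta<d/5$ such that
$$K:=\big([\delta,d-\tfrac\delta2]\times[-\delta',\delta']\big)\cup\big([\delta,4\delta]\times[-2\delta,2\delta]\big)\subset\operatorname{int}Z .$$
Put $\hat u:=(d-\delta/2,0)$, and fix $k_*$ with $\|c(k_*)-(\hat u,0)\|<\delta$.

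Let $\nu:=2/p-1\in(0,1]$, and let $J\to\infty$ along a subsequence on which $\tau_J/k_J^\nu\to0$. Define
$$\tau:=\tau_J,\qquad T:=\frac{\omega\delta k_J}{4d},\qquad\rho:=\Big(\frac{T^{2-\nu}}\tau\Big)^{1/4},\qquad\epsilon:=\frac{1+\rho^2}T .$$
We have $\rho^2/T^{1-\nu}=(T^\nu/\tau)^{1/2}$ and $\rho^2\tau/T=(\tau/T^\nu)^{1/2}$. Therefore
$$\rho\to\infty,\qquad\tau\epsilon\to0,\qquad T(\rho/T)^p\to\infty. \tag{13}$$
With $\ell_\pm:=y\pm\rho w$, set
$$\tilde\varphi_\pm:=\varphi_\pm+\frac{[\ell_\pm]_+^2}{2T}\ \text{ in (a)},\qquad\tilde\varphi_\pm:=\varphi_\pm+\frac{[\ell_\pm]_+}{\sqrt T}\ \text{ in (b)}.$$
The added terms tend to zero uniformly on $\mathbb B$. The new common zero set, $Z\cap\{y\le-\rho|w|\}$, has nonempty interior. From now on, $G_s$ and $c(k)$ refer to $\tilde\varphi$, and $J$ is large. In particular, $\epsilon\le\frac12$.

*Step 2: The dynamics on $K$.* Let $u\in K$ and $\zeta:=\sqrt T\,z$. In mode $s$, put $\omega_s=9\omega$, $\omega_{-s}=\omega$ and
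$$\lambda_\pm:=\frac{\omega_\pm[\ell_\pm-\zeta]_+}{1+\epsilon}.$$
Then $G_s$ is given by
$$y'=y-\frac{\lambda_++\lambda_-}T,\qquad w'=w-\frac{\rho(\lambda_+-\lambda_-)}T, \tag{14}$$
together with $\zeta'=\zeta/10+\lambda_++\lambda_-$ in (b).

To see this, compute the proximal point of $[\ell_\pm]_+^2/(2T)$ in (a), or the projection onto $\{z\ge\ell_\pm/\sqrt T\}$ in (b). This moves $u$ by at most $2\epsilon$ and keeps $z\in[0,1]$. The planar part therefore stays in $Z$, where $\varphi_\pm=0$. Hence the computed point also solves the agent's full problem, and averaging gives the formulas.

Let $\mu:=y+\rho|w|\ge\delta$ and $\xi:=\rho w/\mu\in[-1,1]$. Since $\lambda_++\lambda_-\le\mu$, we have
$$|y'-y|+\rho|w'-w|\le\epsilon\mu,$$
and so $\mu'\ge\mu/2$. Also, $\zeta'\le\max\{\zeta,\mu\}/10$. It follows that
$$|\xi'-\xi|\le4\epsilon,\qquad\zeta'/\mu'\le\tfrac15\max\{\zeta/\mu,1\}. \tag{15}$$
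If $\zeta\le\mu/5$, then, because $\max_\pm\ell_\pm=\mu$,
$$\frac{\omega\delta}{3T}\le y-y'\le\frac\mu T. \tag{16}$$
If in addition $s\xi\ge-\frac1{10}$, then $\ell_s\ge4\mu/5$. Thus $\lambda_s\ge3\omega\mu$ while $\lambda_{-s}\le\omega\mu$, and
$$|w'-w|\ge\omega\delta\rho/T. \tag{17}$$

*Step 3: The trajectory spends a long time in $K$.* Let $\hat c(k)$ follow the same maps as $c(k)$, starting from $\hat c(k_*)=(\hat u,0)$. By continuity in the profile and nonexpansiveness, $\|c(k)-\hat c(k)\|<\delta$ for all $k\ge k_*$.

Until $\hat y$ first drops below $\delta$, we have $\rho|\hat w|\le2d$ and $\hat\zeta\le\hat\mu/5$. We prove this by induction. These bounds place the planar part of $\hat c$ in $K$, since $\hat y$ is nonincreasing and $2d/\rho\le\delta'$. The bound on $\hat\zeta$ then propagates by (15). For the bound on $\hat w$ there are two cases.

- If $\rho|\hat w|\le d$, then $\rho\hat w$ changes by at most $2\epsilon d\le d$.
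- If $d<\rho|\hat w|\le2d$, then one of $\ell_\pm$ is negative. By (14), $\rho\hat w$ moves in the direction of zero, by at most $3d/2$.

By (16), $\hat y$ therefore decreases at each step by an amount between $\omega\delta/(3T)$ and $3d/T$. Hence $\hat y\in[2\delta,3\delta]$ on an interval $I$ of at least $\delta T/(3d)-1$ consecutive times. This interval ends before
$$k_*+\frac{3dT}{\omega\delta}=k_*+\frac34k_J<k_J .$$
For $k\in I$, the planar part of $c(k)$ lies in $[\delta,4\delta]\times[-2\delta,2\delta]\subset K$.

*Step 4: Many steps are long.* At the start of $I$, we have $\zeta/\mu\le\sqrt T/\delta$. By (15), after discarding the first $O(\log T)$ times, $\zeta\le\mu/5$ holds on an interval $I'$ with $|I'|\ge\delta T/(4d)$.

Every epoch that meets $I'$ has length at most $\tau=o(T)$. Group the epochs contained in $I'$ into consecutive pairs, which cover at least $|I'|-3\tau$ times. Over one pair, $\xi$ varies by at most $8\tau\epsilon\le\frac1{10}$. So there is a sign $s$ with $s\xi\ge-\frac1{10}$ throughout the pair.

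One epoch of the pair has mode $s$. By (17), every step with both endpoints in that epoch satisfies $\|\boldsymbol v(k)\|\ge\omega\delta\rho/T$. If the first epoch of the pair has length $\tau_j$, there are at least $\tau_j-1\ge\tau_j/2$ such steps.

The second epoch of each pair is no longer than the first epoch of the next pair. Hence the first epochs have total length at least $(|I'|-4\tau)/2$. By (13),
$$L_p^p\ge\frac{|I'|-4\tau}4\Big(\frac{\omega\delta\rho}T\Big)^p\longrightarrow\infty .$$
This proves the Claim.

*Step 5: Iteration.* Start from $\varphi^{(0)}=0$ and $\eta_0=\frac12$. Given $\varphi^{(r-1)}$ and $\eta_{r-1}$, the Claim provides a profile $\varphi^{(r)}\ge\varphi^{(r-1)}$ within $\eta_{r-1}/2$ of $\varphi^{(r-1)}$. Its common zero set has nonempty interior, and some finite partial sum of $\sum_k\|\boldsymbol v(k)\|^p$ exceeds $r$. By continuity, choose $0<\eta_r\le\eta_{r-1}/2$ such that this partial sum exceeds $r$ for every profile at distance at most $\eta_r$ from $\varphi^{(r)}$.

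The profiles converge uniformly, and the limit is within $\eta_r$ of $\varphi^{(r)}$ for every $r\ge0$. Its common zero set is an intersection of nested nonempty compact sets, so the limit is a profile. For this profile, $L_p^p>r$ for every $r$. ∎
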